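# The exact power of stability selection with subsamples of observations and covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability selection runs a base method on random blocks of the data matrix and keeps the covariates that are selected often. We determine the best trade-off between true and false positives that it can reach, over all base methods and with no restriction on their computing power. The setting is linear regression with independent Gaussian covariates and proportionally many observations. A block contains a fraction $1/L$ of the observations and a fraction $1/V$ of the covariates. Once $LV$ exceeds an explicit constant, the optimal trade-off depends on neither $L$ nor $V$. It is exactly that of Bayes approximate message passing on the undivided data. Thus suitable votes on arbitrarily small blocks match the best known efficient algorithm, and no votes on small blocks can beat it, even where exhaustive search on the full data is nearly perfect.

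## 1 Introduction

### 1.1 Motivation

Stability selection (Meinshausen and Bühlmann 2010) runs a variable selection method, the *base method*, on many random subsamples and counts how often each covariate is chosen. Beinrucker, Dogan and Blanchard (2016) proposed to show the base method only a block of the data, made of a fraction $1/L$ of the observations and a fraction $1/V$ of the covariates. Such blocks need little memory and can be processed independently.

Their error bounds are stated in terms of the selection probabilities of the base method. They do not say how well those probabilities can separate informative covariates from noise. Beinrucker et al. leave open when stability selection brings an improvement, and how $L$ and $V$ should be chosen. They expect a trade-off, since a smaller block tells the base method less.

Behind these questions lies a more basic one. How much of the information in a dataset survives if it is cut into blocks and only votes are counted?

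### 1.2 Contributions

We answer this question in the standard Gaussian model of high-dimensional regression. The answer is given by Bayes approximate message passing (AMP), an iterative algorithm that uses the whole data matrix at every step. For each covariate, it produces a statistic that behaves like $\beta_d+\omega_*Z$, where $Z$ is standard normal and $\omega_*$ solves a scalar equation.

Our main result is that stability selection on small blocks cannot outperform a test based on this statistic. The base method is an arbitrary measurable function. It may search exhaustively or compute an exact posterior.

Conversely, for every $L$ and $V$ we construct a base method with which stability selection comes arbitrarily close to the best such test. It needs a bounded number of matrix–vector products per block.

### 1.3 Overview of results

Theorems 1 and 2 give the upper bound and the matching construction. They have two consequences.

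First, there is no intrinsic statistical trade-off among small block sizes. Any loss comes from the base method or from using too few iterations. The Lasso does suffer such a loss: as $L$ or $V$ grows, its advantage over marginal correlation screening vanishes (Proposition 1).

Second, the performance of AMP, widely conjectured to be the limit of efficient computation in this model, is the exact limit of a class of procedures defined without reference to computation. The bound can be far below what the full data allow (Proposition 2).

### 1.4 Organization of the paper

Section 2 describes the algorithm, earlier work and the base methods. Section 3 states and interprets the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Methods

### 2.1 Description of the algorithm

We observe an $N\times D$ matrix $X$ and
$$Y=X\beta+\varepsilon .\tag{1}$$
The entries of $X$ are $\mathcal N(0,1/N)$, those of $\varepsilon$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and those of $\beta$ have law $\pi$. All are independent. We assume that $\pi$ is supported on $[-M,M]$ and that $0<\pi(\{0\})<1$. Limits are taken as $N,D\to\infty$ with $N/D\to\delta\in(0,\infty)$. The integers $L,V$ are fixed, and for simplicity they divide $N$ and $D$.

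The algorithm repeats the following steps $T$ times, independently.

1. Draw a uniformly random set $I$ of $N/L$ observations.
2. Partition the covariates uniformly at random into $V$ groups of equal size.
3. For each group $F$, apply the base method to $(X_{IF},Y_I)$ to obtain a subset of $F$.

Let $\Pi_T(d)$ be the fraction of iterations in which $d$ is chosen. The output is $\{d:\Pi_T(d)\ge\tau\}$. The base method may be randomized, and it may depend on $I,F,N,D$ and the model parameters.

Given the data, $T\Pi_T(d)$ is binomial. We denote its success probability by $\Pi_\infty(d)$. Beinrucker et al. use $L$ disjoint subsamples per iteration. This gives the same $\Pi_\infty$ and is discussed after Theorem 1.

We measure performance by
$$\mathrm{FPR}=\frac1D\sum_d\mathbb P[d\text{ selected}\mid\beta_d=0],\qquad
\mathrm{TPR}=\frac1D\sum_d\mathbb P[d\text{ selected}\mid\beta_d\ne0].$$

### 2.2 Comparison to previous work

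The error bounds of Meinshausen and Bühlmann were refined by Shah and Samworth (2013) and extended to all $L$ by Beinrucker et al. Yao and Allen (2020) and Tian and Feng (2021) give guarantees for selection by random covariate subsets, under assumptions on the base criterion. These works do not identify the best attainable power.

Exact asymptotics are known for particular base methods. Obuchi and Kabashima (2019) and Takahashi (2024) study the resampled Lasso by the replica method. Koriyama et al. (2024) treat subsampled convex estimators rigorously. The split of the noise into a shared and a private part, used in Section 3.2, appears in this line of work. LeJeune et al. (2020) show that least squares ensembles on suitably sized blocks match optimal ridge regression, which is a linear precursor of Theorem 2.

AMP is due to Donoho et al. (2009), and its analysis to Bayati and Montanari (2011). It attains the Bayes estimation risk when its scalar recursion has a unique fixed point, but not in general (Reeves and Pfister 2019; Barbier et al. 2019). The results closest to Theorem 1 show that AMP cannot be beaten by first-order methods (Celentano et al. 2020), by convex penalized least squares (Celentano and Montanari 2022), or, in rank-one matrix estimation, by polynomials of constant degree (Montanari and Wein 2022). These restrict the operations applied to the data. Brennan et al. (2021) relate statistical queries to sums of functions of few observations. Here each vote is an arbitrary function of a constant fraction of the data matrix.

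One step of our proof is a second moment computation conditional on AMP iterates. This technique comes from Bolthausen (2019) and Ding and Sun (2019), and our sub-Gaussian bound on the moment follows Perry et al. (2018). We combine it with a coupling that reduces a nonlinear function of selection frequencies to a computation on two blocks.

### 2.3 Base methods

Throughout, $B\sim\pi$ and $Z,Z'\sim\mathcal N(0,1)$ are independent. For a vector $y$, we also write $y_I$ for $y$ with the entries outside $I$ set to zero.

#### 2.3.1 Message passing on a block

Given Lipschitz functions $g_t$, start from $u^0=0$, $z^0=LY_I$ and iterate
$$x^t=u^t+X^\top z^t,\qquad u^{t+1}=V\,g_t(x^t)_F,\qquad z^{t+1}=L\,(Y-Xu^{t+1}+a_tz^t)_I .\tag{2}$$
The functions act coordinatewise. The constants are $a_t=\delta^{-1}\mathbb E g_t'(B+s_tZ)$, where
$$s_0^2=L\Big(\sigma^2+\frac{\mathbb EB^2}\delta\Big),\qquad 
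s_{t+1}^2=L\Big(\sigma^2+\frac{\mathbb E[B^2-2Bg_t+Vg_t^2]}\delta\Big)$$
and $g_t$ is evaluated at $B+s_tZ$. Computing $x^t_F$ requires only $(X_{IF},Y_I)$.

Let $\mathrm{mmse}(\omega)=\mathbb E(B-\mathbb E[B\mid B+\omega Z])^2$, and put
$$\omega_0^2=\sigma^2+\frac{\mathbb EB^2}{\delta},\qquad \omega_{t+1}^2=\sigma^2+\frac{\mathrm{mmse}(\omega_t)}{\delta}.\tag{3}$$
Since mmse is continuous, strictly increasing and smaller than $\mathbb EB^2$, the sequence $\omega_t$ decreases strictly to the largest fixed point $\omega_*$ of (3).

*Bayes AMP* is (2) with $L=V=1$ and $g_t(y)=\mathbb E[B\mid B+\omega_tZ=y]$.

#### 2.3.2 Lasso

For fixed $\lambda>0$, the Lasso selects the support of the minimizer of $\frac L2\|Y_I-X_{IF}u\|^2+\lambda\|u\|_1$.

## 3 Analysis

A *test* is a measurable function $\psi:\mathbb R\to[0,1]$. Our benchmark is the Neyman–Pearson curve for one Gaussian observation:
$$\mathrm{ROC}_\omega(\alpha)=\sup\big\{\mathbb E[\psi(B+\omega Z)\mid B\neq0]\ :\ \mathbb E\psi(\omega Z)\le\alpha\big\}.$$
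It is continuous in $(\omega,\alpha)$ and nonincreasing in $\omega$. The curve $\mathrm{ROC}_{\omega_0}$ belongs to the marginal correlations $X^\top Y$, and $\mathrm{ROC}_{\omega_*}$ to Bayes AMP.

### 3.1 A limit for every base method

Define
$$K_0=\frac{16M^4}{\delta\,\omega_*^4}\Big(1+\log\frac{\omega_*^2}{\sigma^2}\Big).$$

**Theorem 1.** *Let $L\ge2$ and $LV>K_0$, and fix $K<\infty$. There is a sequence $\epsilon_N\to0$ with the following property. For every base method, every covariate $d$ and every $K$-Lipschitz function $H:[0,1]\to[0,1]$, there is a test $\psi$ such that*
$$\sup_{|b|\le M}\Big|\mathbb E\big[H(\Pi_\infty(d))\mid\beta_d=b\big]-\mathbb E\,\psi(b+\omega_*Z)\Big|\le\epsilon_N .\tag{4}$$
*In particular, for every fixed $T$, uniformly over base methods and thresholds,*
$$\mathrm{TPR}\le\mathrm{ROC}_{\omega_*}(\mathrm{FPR})+o(1).\tag{5}$$

*Interpretation of the theorem.* Whatever the base method computes, the decision about a covariate can be simulated in distribution from one draw of $\mathcal N(\beta_d,\omega_*^2)$. The two kinds of subsampling enter through the product $LV$. The bound therefore covers small subsamples with all covariates, and also half-samples with small covariate subsets.

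*Comments on the Lipschitz assumption.* It excludes decisions that rest on vanishing differences between frequencies. If $\tau$ is drawn uniformly from an interval of fixed length $\zeta$, the conditional selection probability is within $1/(2\zeta\sqrt T)$ of a $(1/\zeta)$-Lipschitz function of $\Pi_\infty(d)$. This is also true with disjoint subsamples. For such thresholds, (5) holds for both versions of the algorithm when $T\to\infty$ at any speed.

The coupling in the proof does not depend on the base method. Hence (4) also holds for Lipschitz functions of finitely many frequencies, such as their maximum over a fixed grid of penalties.

### 3.2 Attaining the limit

**Theorem 2.** *Let $L,V\ge1$, $\alpha\in(0,1)$ and $\eta>0$. There are a base method and a number $T$, not depending on $N$ or $D$, such that stability selection with $\tau=1/2$ satisfies*
$$\limsup\mathrm{FPR}\le\alpha,\qquad\liminf\mathrm{TPR}\ge\mathrm{ROC}_{\omega_*}(\alpha)-\eta .$$
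*The base method runs a fixed number of steps of (2) and then casts a randomized vote for each covariate of its block.*

The two theorems together give the answer to our question.

**Corollary 1.** *If $L\ge2$ and $LV>K_0$, the supremum of $\liminf\mathrm{TPR}$ over all base methods, thresholds and fixed $T$, subject to $\limsup\mathrm{FPR}\le\alpha$, equals $\mathrm{ROC}_{\omega_*}(\alpha)$.*

*Idea of the construction.* The noise in $x_d^t$ has a part shared by all blocks and a private part, which voting averages out. Its shared variance $\gamma_t^2$ satisfies $\gamma_0=\omega_0$ and
$$\gamma_{t+1}^2=\sigma^2+\frac{\mathbb E\big(B-\bar g_t(B+\gamma_tZ)\big)^2}{\delta},\qquad 
\bar g_t(y)=\mathbb E\,g_t\Big(y+\sqrt{s_t^2-\gamma_t^2}\,Z'\Big).\tag{6}$$
We choose $g_t$ so that its smoothed version $\bar g_t$ is close to the posterior mean. Undoing a Gaussian smoothing in this way is familiar from measurement error models (Stefanski 1989). The resulting base method may be very poor on a single block.

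### 3.3 Two comparisons

The first comparison shows that the choice of base method matters.

**Proposition 1.** *Use the Lasso as base method, with fixed $\lambda$ and $T$. Then $\mathrm{TPR}\le\mathrm{ROC}_\omega(\mathrm{FPR})+o(1)$ for every threshold and every $\omega>0$ with*
$$\omega^2\le\omega_0^2-2M^2\min\Big\{\frac1L,\frac1{\delta V}\Big\}.$$

The second shows that Theorem 1 is not a limit of the full data.

**Proposition 2.** *Let $\pi$ be uniform on $\{0,1\}$, let $\sigma^2=e^{-3/(2\delta)}$, and let $\delta$ be a sufficiently small constant.*

*(i) With probability tending to one, least squares over $\{0,1\}^D$ on the full data misclassifies at most $(\delta+o(1))D$ covariates.*

*(ii) If $L\ge2$ and $LV\ge400$, then for every base method, threshold and fixed $T$, stability selection has $\mathrm{TPR}\le\mathrm{FPR}+\sqrt\delta+o(1)$.*

## 4 Discussion/Conclusion

In model (1), the power of stability selection on small blocks is determined by the single number $\omega_*$. A method that falls below $\mathrm{ROC}_{\omega_*}$ can be outperformed by voting on blocks of any prescribed proportions. A method above this curve cannot be matched by voting on small blocks.

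The construction in Theorem 2 uses the model parameters, and the number of iterations it needs may be very large. We have not tried to minimize that number. The constant $K_0$ is sufficient, and we do not expect it to be sharp. The exact block size at which the bound first fails remains open, as do correlated designs and frequency gaps that vanish with $D$.

## Appendix A: Proofs of theoretical results

### A.1 State evolution

We use the state evolution theorem for vector-valued AMP with side variables (Javanmard and Montanari 2013; see also Gerbelot and Berthier 2023). To put (2) in its standard form, set $h^t=X(\beta-u^t)+a_{t-1}z^{t-1}$, with $z^{-1}=0$. Then $z^t=L(\varepsilon+h^t)_I$ and $x^t-\beta=X^\top z^t-(\beta-u^t)$. The theorem reads as follows.

**Lemma 1** (State evolution). *Run a fixed number of steps of (2) on $T$ independent uniformly random blocks $(I_k,F_k)$ of the same data. The empirical distributions of*
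$$\big(\beta_d,\mathbf 1\{\beta_d=0\},\mathbf 1\{d\in F_k\},x_d^{t,k}\big)_{t,k}\quad\text{and}\quad\big(\varepsilon_i,\mathbf 1\{i\in I_k\},z_i^{t,k}\big)_{t,k}$$
*converge in probability, in quadratic Wasserstein distance, to the laws of*
$$\big(B,\mathbf 1\{B=0\},\phi_k,B+Z_{t,k}\big)_{t,k}\quad\text{and}\quad\big(\varepsilon_0,\iota_k,L\iota_k(\varepsilon_0+W_{t,k})\big)_{t,k}.$$
*Here $\phi_k$ and $\iota_k$ are Bernoulli with means $1/V$ and $1/L$, $\varepsilon_0\sim\mathcal N(0,\sigma^2)$, and $(Z_{t,k})$ and $(W_{t,k})$ are centred Gaussian families. These objects and $B$ are independent. With $U_{0,k}=0$ and $U_{t+1,k}=V\phi_kg_t(B+Z_{t,k})$,*
$$\mathbb EW_{t,k}W_{t',k'}=\frac{\mathbb E(B-U_{t,k})(B-U_{t',k'})}{\delta},\qquad
\mathbb EZ_{t,k}Z_{t',k'}=L^{\mathbf 1\{k=k'\}}\big(\sigma^2+\mathbb EW_{t,k}W_{t',k'}\big).$$
*Indicators of further independent random blocks may be appended. In the limit they are independent of everything else.*

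For Bayes AMP we drop the index $k$. We claim that $\mathbb EZ_jZ_t=\omega_t^2$ for $j\le t$. If this holds at time $t$, the differences $Z_j-Z_t$ are independent of $(B,Z_t)$. Therefore
$$U_{t+1}=\mathbb E[B\mid B+Z_0,\dots,B+Z_t].\tag{7}$$
It follows that $\mathbb E(B-U_j)(B-U_{t+1})=\mathrm{mmse}(\omega_t)$ for $j\le t+1$, which gives the claim at time $t+1$. Moreover $g_t'$ is the posterior variance divided by $\omega_t^2$. Thus
$$\frac{\langle z^j,z^{j'}\rangle}N\to\omega^2_{\max(j,j')},\qquad \frac{\langle z^j,\varepsilon\rangle}N\to\sigma^2,\qquad a_t=\frac{\omega_{t+1}^2-\sigma^2}{\omega_t^2}.\tag{8}$$
Also $\mathbb EU_jU_{j'}=\mathbb EU^2_{\min(j,j')}$. Since $\omega_t$ is strictly decreasing and $\mathbb EU_j^2$ is strictly increasing, the limiting Gram matrices of $(z^0,\dots,z^t)$ and of $(u^1,\dots,u^{t+1})$ are nonsingular.

### A.2 Proofs for Section 3.1

Run Bayes AMP on the full data, fix a time $t$, and put
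$$m=u^{t+1},\qquad r=\frac{\sqrt N}{\omega_*}\frac{z^t}{\|z^t\|},\qquad \Delta=\frac{\varepsilon/\sigma^2-r}{\sqrt N}.$$
By Lemma 1,
$$\mathbb P[\|\Delta\|\le3/\sigma]\to1,\qquad \max_i|\Delta_i|\to0\ \text{ in probability}.\tag{9}$$

Take two independent random blocks and let $I=I_1\cup I_2$, $F=F_1\cup F_2$. Let $\mathcal G_0$ be the $\sigma$-field generated by the index sets of the two blocks, by $Y$, and by the products
$$X^\top z^j_I,\quad X^\top z^j_{I^c},\quad Xu^{j+1}_F,\quad Xu^{j+1}_{F^c}\qquad(0\le j\le t).\tag{10}$$
Each vector multiplied in (10) is determined by the index sets, $Y$ and the earlier products. In particular $x^t$, $m$ and $r$ are $\mathcal G_0$-measurable. Let $\mathcal G$ be generated by $\mathcal G_0$ and $X_{IF}$.

The key lemma says that an observer who knows $\mathcal G$ cannot find a direction correlated with $\Delta_I$.

**Lemma 2.** *Assume $L\ge2$ and $LV>K_0$. Let $\Delta^1,\Delta^2$ be conditionally independent copies of $\Delta$ given $\mathcal G$. For every $\vartheta>0$ and every sufficiently large fixed $t$,*
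$$\mathbb P\big[|\langle\Delta^1_I,\Delta^2_I\rangle|>\vartheta\big]\to0 .$$

*Proof.* Let $\eta\in(0,1/2)$ be a number to be chosen at the end, and put $w_*=\omega_*^2-\sigma^2$. Constants $C$ do not depend on $\eta$, $t$ or $N$.

*Step 1: the law of $\beta$ given $\mathcal G_0$.* Let $P$ be the orthogonal projection onto the span of the vectors $u^{j+1}_F,u^{j+1}_{F^c}$ in (10). Let $R$ be the projection onto the span of the $z^j_I,z^j_{I^c}$. They commute with restriction to $F$ and to $I$, respectively. Write
$$\tilde X=R^\perp XP^\perp,\qquad \bar X=X-\tilde X .$$
The matrix $\bar X$ is $\mathcal G_0$-measurable, has rank at most $4(t+1)$, and satisfies $\|\bar X\|\le2\|X\|$.

Let $\mathbb Q$ be the law under which $X$ and $\beta$ are as in the model but $Y$ is an independent standard Gaussian vector. Under $\mathbb Q$, the products (10) are adaptively chosen linear observations of a Gaussian matrix. So, given $\mathcal G_0$, the matrix $\tilde X$ is distributed as $R^\perp X'P^\perp$ for a fresh copy $X'$ of $X$, and it is independent of $\beta\sim\pi^{\otimes D}$.

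The true conditional law is obtained by reweighting with
$$\exp\Big(-\frac{\|e(\beta)-\tilde X\beta\|^2}{2\sigma^2}\Big),\qquad e(\beta)=Y-\bar X\beta .\tag{11}$$
Put $w(\beta)=\|P^\perp\beta\|^2/N$ and integrate out $\tilde X$. The law $\mu$ of $\beta$ given $\mathcal G_0$ then has a density with respect to $\pi^{\otimes D}$ proportional to
$$\Big(1+\frac w{\sigma^2}\Big)^{-(N-\operatorname{rank}R)/2}\exp\Big(-\frac{\|Re\|^2}{2\sigma^2}-\frac{\|R^\perp e\|^2}{2(\sigma^2+w)}\Big).\tag{12}$$

*Step 2: comparison with a product law.* Let $\nu$ be the product over $d$ of the laws of $B$ given $B+\omega_tZ=x_d^t$. Its mean is $m$, and its density with respect to $\pi^{\otimes D}$ is proportional to
$$\exp\big\{(\langle\beta,x^t\rangle-\|\beta\|^2/2)/\omega_t^2\big\}.\tag{13}$$
Let $A$ be the set of $\beta\in[-M,M]^D$ satisfying
$$\begin{aligned}
&\|P(\beta-m)\|\le\eta\sqrt N, &&\|e(\beta)-\sigma^2r\|\le\eta\sqrt N,\\
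&\big|\|\beta-m\|^2-Nw_*\big|\le\eta N, &&\big|\langle\beta,x^t\rangle-\tfrac12\|\beta\|^2-\tfrac D2\mathbb EB^2\big|\le\eta N.
\end{aligned}$$
We show that, for large $t$, the true $\beta$ lies in $A$ with probability tending to one, and $\nu(A)\to1$ in probability.

The last two conditions follow from Lemma 1 and $\omega_{t+1}\to\omega_*$. For $\nu$, apply Lemma 1 to the conditional means and use Chebyshev's inequality.

For the first two conditions, note that $\bar Xm=Xm$. Hence
$$e(\beta)-\sigma^2r=(z^{t+1}-a_tz^t-\sigma^2r)-\bar X(\beta-m).$$
By (8), $\|z^{t+1}-z^t\|^2/N\to\omega_t^2-\omega_{t+1}^2$, and $1-a_t\to\sigma^2/\omega_*^2$ as $t\to\infty$. So for large $t$ the first bracket has norm at most $\eta\sqrt N/2$, with probability tending to one. It remains to show that $P(\beta-m)$ and $\bar X(\beta-m)$ have norm $o_{\mathbb P}(\sqrt N)$.

Under $\nu$ this is immediate. The coordinates of $\beta-m$ are independent, centred and bounded, and both matrices have bounded rank and norm $O_{\mathbb P}(1)$.

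For the true $\beta$, (7) gives $\langle u^j,\beta-m\rangle/N\to0$ for $j\le t+1$. Furthermore $X(\beta-m)=z^{t+1}-a_tz^t-\varepsilon$, so (8) gives
$$\langle z^j,X(\beta-m)\rangle/N\to\omega_{t+1}^2-a_t\omega_t^2-\sigma^2=0\qquad(j\le t).$$
Restriction to $F,F^c,I$ or $I^c$ multiplies these limits, and the limiting Gram matrices, by the limiting proportion of the set. This proportion is positive unless the set is empty. The Gram matrices are nonsingular, so $P(\beta-m)$ and $RX(\beta-m)$ have norm $o_{\mathbb P}(\sqrt N)$. Since $\bar X=R^\perp XP+RX$, the claim follows.

On $A$ we have $|w-w_*|\le2\eta$, $\|Re-\sigma^2r\|\le\eta\sqrt N$ and $\|R^\perp e\|\le\eta\sqrt N$. Thus each of (12) and (13) varies over $A$ by a factor of at most $e^{C\eta N}$. From now on we work on the event $\nu(A)\ge1/2$, where consequently
$$\frac{d\mu}{d\nu}\le2e^{C\eta N}\quad\text{on }A.\tag{14}$$

*Step 3: revealing the block.* Given $\mathcal G_0$, knowing $X_{IF}$ is the same as knowing $G=\tilde X_{IF}$. Put $h=(\tilde X\beta)_I$ and $e'=(R^\perp e)_I$. Both lie in a $\mathcal G_0$-measurable subspace of dimension $n=|I|-O(1)$. Since $\varepsilon=e(\beta)-\tilde X\beta$,
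$$\|\sigma^2\sqrt N\Delta_I+h\|\le\eta\sqrt N\qquad(\beta\in A).\tag{15}$$

The weight (11) factorizes over $I$ and $I^c$. So, given $\mathcal G_0$ and $\beta$, the pair $(G,h)$ has density
$$\Lambda(\beta,h)=\Big(1+\frac w{\sigma^2}\Big)^{n/2}\exp\Big(\frac{\|e'\|^2}{2(\sigma^2+w)}-\frac{\|e'-h\|^2}{2\sigma^2}\Big)$$
with respect to its law under $\mathbb Q$. Using $\|e'-h\|^2\ge(1-\eta)\|h\|^2-\|e'\|^2/\eta$, we obtain for $\beta\in A$
$$\Lambda(\beta,h)\le e^{C\eta N}\Big(\frac{\omega_*^2}{\sigma^2}\Big)^{n/2}\exp\Big(-\frac{(1-\eta)\|h\|^2}{2\sigma^2}\Big).\tag{16}$$

Let $\bar\Lambda(G)$ be the density of $G$ given $\mathcal G_0$, again with respect to $\mathbb Q$. Take two copies $(\beta^j,h^j)$ that are independent given $\mathcal G$. Given $\mathcal G_0$, their joint law with $G$ is
$$\frac{\Lambda(\beta^1,h^1)\Lambda(\beta^2,h^2)}{\bar\Lambda(G)}\ \mathbb Q(dG)\prod_{j=1,2}\mu(d\beta^j)\,\mathbb Q(dh^j\mid G,\beta^j).$$
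Because $\bar\Lambda$ is a likelihood ratio, $\mathbb P[\bar\Lambda\le e^{-\eta N}\mid\mathcal G_0]\le e^{-\eta N}$. Together with (14) and Markov's inequality this gives, for $y,\lambda>0$,
$$\mathbb P\big[\beta^1,\beta^2\in A,\ |\langle h^1,h^2\rangle|>\sigma^2yN\mid\mathcal G_0\big]
\le e^{-\eta N}+4e^{(C\eta-\lambda y)N}\sum_\pm\iint_{A\times A}\Psi_{\pm\lambda}\,d\nu\,d\nu,\tag{17}$$
where
$$\Psi_\lambda=\mathbb E_{\mathbb Q}\big[\Lambda(\beta^1,h^1)\Lambda(\beta^2,h^2)\,e^{\lambda\langle h^1,h^2\rangle/\sigma^2}\big].$$
In this expectation $h^1$ and $h^2$ share only $G$. In an orthonormal basis, their coordinates form $n$ independent centred Gaussian pairs, with variances $w(\beta^1),w(\beta^2)$ and covariance
$$q=\langle(P^\perp\beta^1)_F,(P^\perp\beta^2)_F\rangle/N.$$

*Step 4: a Gaussian integral.* Let $\Gamma$ be the covariance matrix of one pair, and let $|\lambda|\le1/2$. By (16),
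$$\Psi_\lambda\le e^{C\eta N}\left[\frac{\sigma^4}{\omega_*^4}\det\left(\mathrm{Id}+\frac\Gamma{\sigma^2}\begin{pmatrix}1-\eta&-\lambda\\-\lambda&1-\eta\end{pmatrix}\right)\right]^{-n/2}.$$
The determinant is at least one. At the cost of another factor $e^{C\eta N}$, we may therefore replace $\eta$ by $0$, both variances by $w_*$, and $q$ by the nearest point $\bar q$ of $[-w_*,w_*]$. With $\rho=\bar q/\omega_*^2$, the square bracket becomes
$$(1-\lambda\rho)^2-(\rho-\lambda w_*/\omega_*^2)^2 .$$
This is at least $\sigma^4/\omega_*^4$, and it differs from $1-\rho^2$ by at most $2|\lambda\rho|+\lambda^2$.

We have $1-\rho^2\ge\sigma^2/\omega_*^2$, and $-\log(1-x)\le x(1-\log(1-x))$ for $0\le x<1$. Hence
$$-\tfrac12\log(1-\rho^2)\le\kappa_0q^2,\qquad \kappa_0=\frac{1+\log(\omega_*^2/\sigma^2)}{2\omega_*^4}=\frac{\delta K_0}{32M^4}.$$
Since $LV>K_0$, we can fix $\kappa>\kappa_0$ with $32\kappa M^4<\delta LV$. The term $|\lambda\rho|$ is absorbed by Young's inequality.

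On $A\times A$, the number $q$ is within $\eta^2$ of $q_0=\langle(\beta^1-m)_F,(\beta^2-m)_F\rangle/N$. We conclude that
$$\Psi_\lambda\le\exp\big(C\eta N+C\lambda^2N+\kappa nq_0^2\big).$$
By Hoeffding's lemma, applied conditionally on $\beta^2$, the variable $Nq_0$ is sub-Gaussian under $\nu\otimes\nu$ with variance proxy $4M^4|F|$. Therefore
$$\iint e^{\kappa nq_0^2}\,d\nu\,d\nu\le\Big(1-\frac{8\kappa M^4n|F|}{N^2}\Big)^{-1/2}.$$
This stays bounded, because $n|F|\le4ND/(LV)$.

The right side of (17) is thus at most
$$e^{-\eta N}+C\exp\{N(C\eta+C\lambda^2-\lambda y)\}.$$
Take $y=\sigma^2\vartheta/2$. Choose $\lambda$ small, and then $\eta$ small, so that the exponent is negative. By (9) and (15), with probability tending to one,
$$|\langle\Delta_I^1,\Delta_I^2\rangle|\le\vartheta/2+C\eta .$$
Decreasing $\eta$ if necessary completes the proof. ∎

*Proof of Theorem 1.* Fix $d$ and $|b|\le M$. All error terms below are uniform in $b$, $d$, $H$ and the base method.

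*Step 1: moving the signal into the covariate.* Given $\beta_d=b$, absorb $bX_{id}$ into the noise of observation $i$. The pair formed by $\sqrt NX_{id}$ and the new noise is centred Gaussian, with the first of the covariance matrices
$$\begin{pmatrix}1&b/\sqrt N\\ b/\sqrt N&\sigma^2+b^2/N\end{pmatrix},\qquad
\begin{pmatrix}1+b^2/(\sigma^2N)&b/\sqrt N\\ b/\sqrt N&\sigma^2\end{pmatrix}.$$
Replacing it by the second costs $O(N^{-2})$ in Kullback–Leibler divergence per observation, hence $O(N^{-1/2})$ in total variation overall.

We may therefore generate the data as follows. Draw model (1) without covariate $d$, and call all its variables $\mathcal D$. Then set
$$\sqrt NX_{\cdot d}=\xi+\frac{b\,\varepsilon}{\sigma^2\sqrt N}=\xi+\frac{b\,r}{\sqrt N}+b\Delta,\tag{18}$$
where $\xi$ is an independent standard Gaussian vector. Here $r$ and $\Delta$ are computed from $\mathcal D$, whose law does not depend on $b$. Lemma 2 applies to $\mathcal D$, since removing one covariate changes none of the limiting proportions.

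Let $\Phi(x)$ be the value of $\Pi_\infty(d)$ when $\sqrt NX_{\cdot d}=x$. Given $\mathcal D$, it is an average
$$\Phi(x)=\mathbb E_{I_1,F_1}\,\varphi_{I_1,F_1}(x),$$
where $F_1$ is the group of $d$ with $d$ removed. The function $\varphi_{I_1,F_1}$ takes values in $[0,1]$ and depends on the data only through $x_{I_1}$, $X_{I_1F_1}$ and $Y_{I_1}$.

*Step 2: a coupling.* Fix $p\in(0,1)$. Let $J$ contain each observation independently with probability $p$, and let $\xi'$ be a fresh standard Gaussian vector. Put
$$x=\frac{b\,r}{\sqrt N}+\xi,\qquad x'=\frac{b\,r}{\sqrt N}+\xi_{J^c}+\xi'_J,\qquad x''=x'+\frac bp\Delta_J .$$
We use the following standard identity twice. For a bounded random vector $S$ with independent copy $S'$, the $\chi^2$ divergence of the mixture $\mathbb E\,\mathcal N(S,\mathrm{Id})$ from $\mathcal N(0,\mathrm{Id})$ is
$$\mathbb Ee^{\langle S,S'\rangle}-1.\tag{19}$$

Given $\mathcal D$, the vector $x''$ has the law of (18) with additional independent centred shifts $b\Delta_i(\mathbf 1\{i\in J\}/p-1)$. When these shifts are bounded by one, (19) bounds the divergence by $\exp(M^4p^{-4}\sum_i\Delta_i^4)-1$. This tends to zero in probability by (9). Hence
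$$\mathbb E[H(\Pi_\infty(d))\mid\beta_d=b]=\mathbb EH(\Phi(x''))+o(1).\tag{20}$$

*Step 3: resampling changes the frequency little.* Given $\mathcal D$, take the Hoeffding decomposition $\Phi=\sum_E\Phi_E$ with respect to the independent coordinates of $x$. The component of $\varphi_{I_1,F_1}$ indexed by $E$ vanishes unless $E\subseteq I_1$. That event has probability at most $2^{-|E|}$. By the Cauchy–Schwarz inequality,
$$\|\Phi_E\|_2^2\le2^{-|E|}\,\mathbb E_{I_1,F_1}\|(\varphi_{I_1,F_1})_E\|_2^2 .$$
Consequently
$$\mathbb E\big[(\Phi(x')-\Phi(x))^2\mid\mathcal D\big]=2\sum_E\big(1-(1-p)^{|E|}\big)\|\Phi_E\|_2^2\le2p\max_{j\in\mathbb N}j2^{-j}=p .\tag{21}$$

*Step 4: the square involves only two blocks.* For two independent blocks, put
$$\Xi(x,x'')=\prod_{k=1,2}\big(\varphi_{I_k,F_k}(x'')-\varphi_{I_k,F_k}(x)\big)\in[-1,1].$$
Then $\mathbb E(\Phi(x'')-\Phi(x))^2=\mathbb E\,\Xi(x,x'')$, and likewise for $x'$.

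Condition on $\mathcal G$, $J$ and $\xi$. The only remaining random argument of $\Xi(x,x'')$ is $x''_{I\cap J}$. After subtracting the known vector $br_{I\cap J}/\sqrt N$, it is a standard Gaussian vector plus the independent shift $b\Delta_{I\cap J}/p$. For $x'$ there is no shift. The conditional law of $\Delta$ is its law given $\mathcal G$.

By (9), we may replace $\Delta$ by zero when $\|\Delta\|>3/\sigma$, at a cost of $o(1)$. By (9) and Chebyshev's inequality,
$$\langle\Delta^1_{I\cap J},\Delta^2_{I\cap J}\rangle-p\langle\Delta^1_I,\Delta^2_I\rangle\to0\quad\text{in probability}.$$
Fix $\vartheta>0$ and take $t$ as in Lemma 2. By (19) and bounded convergence, the expected conditional $\chi^2$ divergence is at most $e^{M^2\vartheta/p}-1+o(1)$. Since $|\Xi|\le1$, Jensen's inequality and (21) give
$$\mathbb E(\Phi(x'')-\Phi(x))^2\le p+\big(e^{M^2\vartheta/p}-1\big)^{1/2}+o(1).\tag{22}$$
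Choosing first $p$ and then $\vartheta$ makes this as small as we wish.

*Step 5: conclusion.* Let $\hat r=r/\|r\|$. Then
$$x=\frac{b+\omega_*Z}{\omega_*}\,\hat r+\xi^\perp,$$
where $Z=\langle\xi,\hat r\rangle$ is standard normal and independent of $(\mathcal D,\xi^\perp)$. Hence $\mathbb EH(\Phi(x))=\mathbb E\psi(b+\omega_*Z)$ for the test
$$\psi(y)=\mathbb EH\big(\Phi(y\hat r/\omega_*+\xi^\perp)\big),$$
which does not depend on $b$. Now (20), (22) and the Lipschitz property prove (4).

For (5), take $H(u)=\mathbb P[\mathrm{Bin}(T,u)\ge\tau T]$, which is $T$-Lipschitz. Average the tests over $d$, integrate over $b$, and use the uniform continuity of $\mathrm{ROC}_{\omega_*}$. ∎

### A.3 Proofs for Section 3.2

The $T$ groups that contain a given covariate $d$ have the law of $T$ independent random sets conditioned to contain $d$. The conditioning event has probability $V^{-T}$. By exchangeability and Lemma 1, the $T$ values of $x_d^t$ therefore converge in law, jointly with $\beta_d$ and $\mathbf 1\{\beta_d=0\}$, to
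$$B+\gamma_tZ+\sqrt{s_t^2-\gamma_t^2}\;Z_k',\qquad k=1,\dots,T.\tag{23}$$
The $Z_k'$ are independent standard normal variables, and $\gamma_t^2$ is the covariance between different runs.

To obtain (6), note that different runs are independent given $(B,Z)$, and that $\mathbb E[U_{t+1,k}\mid B,Z]=\bar g_t(B+\gamma_tZ)$. By induction, $\sigma\le\gamma_t\le s_t$. Neither sequence depends on $T$.

**Lemma 3.** *Let $0<\gamma\le s$. As $g$ ranges over smooth compactly supported functions, the functions $\bar g(y)=\mathbb Eg(y+\sqrt{s^2-\gamma^2}Z')$ are dense in $L^2$ of the law of $B+\gamma Z$.*

*Proof.* This law has exponential moments, so polynomials are dense. The map $g\mapsto\bar g$ preserves degrees and leading coefficients, so it is a bijection on polynomials. A polynomial can be approximated by smooth compactly supported functions in $L^2$ of the law of $B+sZ$. By Jensen's inequality, $g\mapsto\bar g$ is a contraction from that space to the first one. ∎

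*Proof of Theorem 2.* Choose $g_0,g_1,\dots$ successively by Lemma 3, with $\bar g_j$ close to $y\mapsto\mathbb E[B\mid B+\gamma_jZ=y]$. Each step of (6) is then as close as we wish to a step of (3). By continuity, we can choose $t$, the functions $g_0,\dots,g_{t-1}$ and $\alpha'\in(0,\alpha)$ so that
$$\mathrm{ROC}_{\gamma_t}(\alpha')\ge\mathrm{ROC}_{\omega_*}(\alpha)-\eta/2.$$
Let $\psi$ be the Neyman–Pearson test of level $\alpha'$ for noise level $\gamma_t$. The likelihood ratio is strictly convex, so $\psi$ can be taken to have values in $\{0,1\}$.

For small $\eta'>0$, Lemma 3 gives $g$ with $\|\bar g-(2\psi-1)\|_2^2\le\eta'$. The base method selects each $d\in F$ with probability
$$\frac12+\frac{g(x_d^t)}{2\|g\|_\infty}.$$
In the limit (23), the votes are independent given $(B,Z)$, with success probability $\frac12+\bar g(B+\gamma_tZ)/(2\|g\|_\infty)$.

Outside an event of probability $4\eta'$, we have $|\bar g-(2\psi-1)|\le1/2$ at $B+\gamma_tZ$. By Hoeffding's inequality, the majority vote differs from $\psi(B+\gamma_tZ)$ with probability at most
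$$4\eta'+\exp\big(-T/(8\|g\|_\infty^2)\big).$$
Both $B=0$ and $B\neq0$ have positive probability. Taking $\eta'$ small and then $T$ large proves the theorem. ∎

### A.4 Proofs for Section 3.3

*Proof of Proposition 1.* After multiplication by $\sqrt L$, a block is a Gaussian linear model in which the omitted covariates are part of the noise. Recursion (2) with $g_t(y)=V^{-1}\operatorname{sign}(y)(|y|-\theta_t)_+$ is the AMP algorithm for its Lasso solution $\hat\beta$.

Bayati and Montanari (2012, Theorem 1.8 and its proof) show that the thresholds can be chosen with the following properties. The sequences $s_t,\theta_t,a_t$ converge. The limits $\theta$ and $a$ of the last two satisfy $\lambda=\theta(1-La)$. Finally, $\|u^t-\hat\beta\|^2/N$ and $\|z^t-z^{t-1}\|^2/N$ vanish as $N\to\infty$ and then $t\to\infty$. In particular $a<1/L$. Also $a\le1/(\delta V)$, since $g_t'\le1/V$.

In the same limit, $x_F^t$ approaches
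$$\hat x=\hat\beta+\frac{L}{1-La}X_{IF}^\top(Y_I-X_{IF}\hat\beta).$$
By the optimality conditions, $\hat\beta_d\neq0$ if and only if $|\hat x_d|>\theta$. The limiting law of $\hat x_d$ has no atoms. So the Lasso vote differs from $\mathbf 1\{|x_d^t|>\theta\}$ with vanishing probability. By (23), any rule based on the latter votes is asymptotically a test based on $B+\gamma_tZ$.

The function $b\mapsto\mathbb Eg_t(b+s_tZ)$ is odd, and its derivative is nonnegative and nondecreasing in $|b|$. Hence
$$\mathbb E[Bg_t(B+s_tZ)]\le M^2\,\mathbb Eg_t'(B+s_tZ)=M^2\delta a_t .$$
Now (6) gives $\gamma_{t+1}^2\ge\omega_0^2-2M^2a_t$. Letting $t\to\infty$ completes the proof. ∎

*Proof of Proposition 2.* (i) Suppose $\beta'\in\{0,1\}^D$ differs from $\beta$ in at least $N$ places. Then
$$\mathbb P\big[\|Y-X\beta'\|\le\|\varepsilon\|\big]\le\mathbb E\,e^{-\|X(\beta-\beta')\|^2/(8\sigma^2)}\le\Big(1+\frac1{4\sigma^2}\Big)^{-N/2}\le2^Ne^{-3N/(4\delta)}.$$
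The union bound over $2^D$ vectors tends to zero when $(1+\delta)\log2<3/4$.

(ii) Since $\mathrm{mmse}(\omega)\to1/4$ as $\omega\to\infty$, the largest fixed point of (3) satisfies $4\delta\omega_*^2\to1$ as $\delta\to0$. With $M=1$ this gives $K_0\to384$, so Theorem 1 applies for small $\delta$. Finally, $\mathrm{ROC}_{\omega_*}(\alpha)-\alpha$ is at most the total variation distance between $\mathcal N(0,\omega_*^2)$ and $\mathcal N(1,\omega_*^2)$. For small $\delta$, this is at most $1/(\sqrt{2\pi}\,\omega_*)\le\sqrt\delta$. ∎
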